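\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A maximum principle approach to the error of the rational Arnoldi method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the a-priori error bound of Brezinski, Novati and
Redivo--Zaglia for the rational Arnoldi solution of $Ax=b$. As in their
theorem, the field of values of $A$ lies in the open right half-plane, and
that of $(A+\lambda I)^{-1}$, $\lambda>0$, lies in an ellipse which is
symmetric about the real axis and does not contain $1/\lambda$. The error is
regarded as an analytic function of the pole $1/\lambda$ and is estimated by
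the maximum principle. Neither polynomial approximation nor a bound for
polynomials of a matrix is needed. The estimate is obtained at every
iteration, and its constant $C=11.08$ ($C=1$ for symmetric $A$) is replaced by
a number smaller than $1$.
\end{abstract}

\section{Introduction}

This note deals with a linear system
\begin{equation*}
Ax=b,\qquad A\in\mathbb{R}^{N\times N},\quad 0\neq b\in\mathbb{R}^{N},
\end{equation*}
whose matrix may be ill-conditioned. We suppose throughout that
$F(A)\subset\mathbb{C}^{+}$, where $F(T)=\{y^{H}Ty:\|y\|=1\}$ is the field of
values of $T$ (over complex vectors $y$), $\mathbb{C}^{+}$ is the open right
half-plane, and norms are Euclidean. For $\lambda>0$ the solution can be
written as
\begin{equation*}
x=f(Z)b,\qquad Z=(A+\lambda I)^{-1},\qquad f(z)=\frac{z}{1-\lambda z}.
\end{equation*}
Brezinski, Novati and Redivo--Zaglia \cite{BNR} proposed to compute it by the
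Arnoldi method applied to $Z$. Their main result \cite[Theorem 4]{BNR} concerns
the error $E_m=x-x_m$ of the $m$-th iterate. Let $\Omega\supseteq F(Z)$ be an
ellipse, symmetric about the real axis, with $1/\lambda\notin\Omega$. Let
$\psi$ be its exterior conformal map and let $\psi(\widehat r)=1/\lambda$,
$\widehat r>1$. The result states that, for large $m$,
\begin{equation}
\|E_m\|\leq 4\,e\,C\,\frac{\widehat r}{\widehat r-1}\,
\frac{1}{\psi'(\widehat r)}\,K\,\frac{m+1}{\widehat r^{\,m}}\,\|b\|,
\qquad K=\frac{1}{\lambda^{2}},  \label{bnr}
\end{equation}
where $C=11.08$ in general and $C=1$ for symmetric $A$. (The factor $\|b\|$ is
tacitly taken equal to $1$ in \cite{BNR}.)

The original argument approximates $f$ on $\Omega$ by a truncated Faber series,
estimates the remainder by a theorem of Ellacott \cite{Ell}, and passes from
scalars to matrices by Crouzeix's theorem \cite{Cr}. The constant in the last
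step has since been lowered to $1+\sqrt2$ \cite{CP} and then to $2$
\cite{Jin,LS}. The shortest earlier route that we know is the one of
Beckermann and Reichel \cite{BR}. It also expands $f$ in Faber polynomials
$\Phi_k$, but it replaces Crouzeix's theorem by the inequality
$\|\Phi_k(T)\|\leq2$ for $F(T)\subseteq\Omega$, due to Eiermann \cite{Ei} for
ellipses and to Beckermann \cite{Be} for convex sets. All these proofs
construct a polynomial approximation and then need a theorem to control
polynomials of a nonnormal matrix.

Both steps can be omitted. Up to constants, $f(Z)$ is the resolvent of $Z$ at
$1/\lambda$. If this point is allowed to move while $Z$ stays fixed, the
Arnoldi error becomes an analytic function outside $\Omega$, which vanishes to
order at least $m+1$ at infinity. Near $\Omega$ it is bounded by the
Cauchy--Schwarz inequality, and the maximum principle then gives (\ref{bnr})
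for every $m$, with $C=1/\widehat r<1$.

The ingredients are classical. The same analytic function was estimated, by
means of Faber polynomials, by Hochbruck and Lubich \cite{HL}. Deriving a
geometric rate from a zero at infinity is the idea of the Schwarz lemma, and it
is familiar from Markov's theorem on Pad\'e approximants (see \cite{NS} for a
background). The resolvent condition in Proposition \ref{p1} and the use of a
circle of radius $1+O(1/m)$ come from the Kreiss matrix theorem, in the form
given for general domains by Toh and Trefethen \cite{TT}, who apply them to
$\|\Phi_k(T)\|$. What is done here is to apply these tools to the error itself.

In Section \ref{s2} we recall the method and express its error through
resolvents. Section \ref{s3} contains the proof, which uses none of the results
quoted above. In Section \ref{s4} we compare it with the earlier arguments.

\section{The Arnoldi approximation of $f(Z)b$}
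\label{s2}

Since the error is homogeneous in $b$, we normalize $\|b\|=1$ in the proofs.
Let $m\geq1$ be any step reached by the Arnoldi algorithm, so that
$K_m(Z,b)=\mathrm{span}\{b,Zb,\dots,Z^{m-1}b\}$ has dimension $m$. The
algorithm produces a matrix $V_m$ whose columns are an orthonormal basis of this
space, with $V_me_1=b$, and the iterate is
\begin{equation*}
x_m=V_mf(H_m)e_1,\qquad H_m=V_m^{T}ZV_m .
\end{equation*}
We need two standard facts (cf. \cite{Sa}). The first is
$F(H_m)\subseteq F(Z)$, which holds because $y^{H}H_my=(V_my)^{H}Z(V_my)$ and
$\|V_my\|=\|y\|$. The second is
\begin{equation}
Z^{k}b=V_mH_m^{k}e_1,\qquad 0\leq k\leq m-1 .  \label{mom}
\end{equation}
It follows by induction: for $1\leq k\leq m-1$ the vector $Z^kb$ lies in
$K_m(Z,b)$, so $Z^{k}b=V_mV_m^{T}Z(Z^{k-1}b)=V_mH_mH_m^{k-1}e_1$.

For $z\notin F(Z)$, define
\begin{equation*}
R_m(z)=(zI-Z)^{-1}b-V_m(zI-H_m)^{-1}e_1 .
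\end{equation*}
This function is analytic, since the eigenvalues of $Z$ and $H_m$ belong to
$F(Z)$. For large $|z|$ it equals
$\sum_{k\geq0}z^{-k-1}(Z^kb-V_mH_m^ke_1)$, and so (\ref{mom}) gives
\begin{equation}
R_m(z)=O(|z|^{-m-1}),\qquad z\rightarrow\infty .  \label{zero}
\end{equation}
Moreover $f(z)=K(1/\lambda-z)^{-1}-1/\lambda$. The constant term cancels in the
error because $V_me_1=b$. Hence, if $1/\lambda\notin F(Z)$,
\begin{equation}
E_m=K\,R_m(1/\lambda).  \label{err}
\end{equation}

\section{Error analysis}
\label{s3}

Let $\Omega$ be a closed filled ellipse with center $c_0\in\mathbb{R}$,
horizontal semi-axis $\alpha\geq0$ and vertical semi-axis $\beta\geq0$, where
$\alpha+\beta>0$. Disks and line segments are included. The function
\begin{equation*}
\psi(w)=\gamma w+c_0+\frac{c_1}{w},\qquad
\gamma=\frac{\alpha+\beta}{2},\quad c_1=\frac{\alpha-\beta}{2},
\end{equation*}
maps $\{|w|>1\}$ conformally onto $\mathbb{C}\setminus\Omega$, and we call
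$\phi$ its inverse. The only matrix estimate required is the following.

\begin{proposition}
\label{p1}
If $T$ is a square matrix with $F(T)\subseteq\Omega$, then
\begin{equation*}
|\psi'(w)|\,\bigl\|(\psi(w)I-T)^{-1}\bigr\|\leq\frac{2}{|w|-1},\qquad |w|>1 .
\end{equation*}
\end{proposition}

\begin{proof}
Let $\|y\|=1$ and $z=y^{H}Ty\in\Omega$. The quadratic polynomial
$w(\psi(w)-z)$ does not vanish for $|w|>1$, so its roots satisfy
$|u_1|,|u_2|\leq1$. Taking the logarithmic derivative of
$\psi(w)-z=\gamma(w-u_1)(1-u_2/w)$, we get
\begin{equation*}
\left|\frac{\psi'(w)}{\psi(w)-z}\right|
=\left|\frac{1}{w-u_1}+\frac{u_2}{w(w-u_2)}\right|\leq\frac{2}{|w|-1}.
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{equation*}
\|(\psi(w)I-T)y\|\geq|\psi(w)-z|\geq\tfrac12(|w|-1)\,|\psi'(w)|>0 .
\end{equation*}
As $y$ is an arbitrary unit vector, the claim follows.
\end{proof}

\begin{remark}
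\label{r1}
If $F(A)\subset\mathbb{C}^{+}$, $F(Z)\subseteq\Omega$ and
$1/\lambda\notin\Omega$, then $\widehat r=\phi(1/\lambda)$ is real,
$\widehat r>1$ and $\psi'(\widehat r)>0$. Indeed, for an eigenvalue $\mu$ of
$A$, the number $\mathrm{Re}\,(\mu+\lambda)^{-1}$ is smaller than $1/\lambda$
and belongs to $\Omega\cap\mathbb{R}=[\psi(-1),\psi(1)]$. Thus
$1/\lambda>\psi(1)$. On $(1,\infty)$ we have $\psi'(w)=\gamma-c_1/w^{2}>0$, so
$\psi$ increases there from $\psi(1)$ to $\infty$.
\end{remark}

\begin{theorem}
\label{t1}
Let $F(A)\subset\mathbb{C}^{+}$ and $\lambda>0$. Let $\Omega$ be an ellipse as
above such that $F(Z)\subseteq\Omega$ and $f$ is analytic on $\Omega$, that is,
$1/\lambda\notin\Omega$. Put $\widehat r=\phi(1/\lambda)$ and
$K=1/\lambda^{2}$. Then, at every step $m\geq1$ of the Arnoldi algorithm,
\begin{equation}
\|E_m\|\leq 4\,e\,\frac{\widehat r}{\widehat r-1}\,
\frac{1}{\psi'(\widehat r)}\,K\,\frac{m+1}{\widehat r^{\,m+1}}\,\|b\| .
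\label{main}
\end{equation}
In other words, (\ref{bnr}) holds with $C=1/\widehat r<1$, whether or not $A$
is symmetric.
\end{theorem}

\begin{proof}
Take $\|b\|=1$ and consider
\begin{equation*}
G(w)=w^{m+1}\,\psi'(w)\,R_m(\psi(w)),\qquad |w|>1 .
\end{equation*}
By (\ref{zero}), this analytic function is bounded near infinity, and hence is
analytic there too. Let $1<s<\widehat r$. Proposition \ref{p1}, applied to $Z$
and to $H_m$, shows that $\|G(w)\|\leq4s^{m+1}/(s-1)$ on the circle $|w|=s$. By
the maximum principle on $\{|w|\geq s\}\cup\{\infty\}$, applied to $y^{H}G$ for
each unit vector $y$, the same bound holds at $w=\widehat r$. Choosing
\begin{equation*}
s=1+\frac{\widehat r-1}{\widehat r\,(m+1)},
\end{equation*}
we have $1<s<\widehat r$ and $s^{m+1}\leq e$, so that
\begin{equation*}
\widehat r^{\,m+1}\,\psi'(\widehat r)\,\|R_m(1/\lambda)\|
=\|G(\widehat r)\|\leq\frac{4e}{s-1}
=4\,e\,\frac{\widehat r}{\widehat r-1}\,(m+1).
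\end{equation*}
Together with (\ref{err}), this is (\ref{main}).
\end{proof}

\section{Comparison with the earlier proofs}
\label{s4}

Nothing in this section is needed for Theorem \ref{t1}.

\begin{remark}
The Arnoldi method reaches the exact solution after at most $N$ steps, so a
bound for large $m$ is informative only together with a threshold. The proof in
\cite{BNR} uses $m>1/(\widehat r-1)$, which is restrictive when $\widehat r$ is
close to $1$. Theorem \ref{t1} has no threshold, and its right hand side does
not depend on $N$.
\end{remark}

\begin{remark}
The weight $\psi'$ in $G$ is what allows all ellipses to be treated together.
If $\Omega$ is a segment, as is natural for symmetric $A$, a resolvent can grow
like $(|w|-1)^{-2}$ near the endpoints. The zeros of $\psi'$ at $w=\pm1$ remove
one of these two powers. The sign of $c_1$ plays no role either. By contrast,
the proof of \cite[Proposition 2]{BNR} bounds $\gamma-c_1/(r\widehat r)$ from
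below by $\psi'(\widehat r)$ for $r<\widehat r$, a step which is valid only for
$c_1\leq0$.
\end{remark}

\begin{remark}
The Faber coefficients of $f$ on $\Omega$ are
$K/(\psi'(\widehat r)\,\widehat r^{\,k+1})$ for $k\geq1$. Bounding the tail of
the series with $\|\Phi_k(Z)\|\leq2$ and $\|\Phi_k(H_m)\|\leq2$, as in
\cite{BR}, gives
\begin{equation*}
\|E_m\|\leq\frac{4K\,\|b\|}{(\widehat r-1)\,\psi'(\widehat r)\,\widehat r^{\,m}} .
\end{equation*}
This is smaller than (\ref{main}) by the factor $e(m+1)$, so we do not claim the
sharpest known estimate. That route needs the Faber expansion at a matrix
argument and the bound on $\|\Phi_k(T)\|$, which is proved in \cite{Be} from an
integral representation with a positive matrix-valued kernel. The proof of
Theorem \ref{t1} has no counterpart of either step.
\end{remark}

\section{Conclusions}

Under the hypotheses of \cite[Theorem 4]{BNR}, the bound (\ref{bnr}) follows
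from the matching of $m$ moments, the factorization of a quadratic polynomial,
and one application of the maximum principle. The argument is the same for
symmetric and nonsymmetric matrices, and it gives $C=1/\widehat r$ from the
first iteration on.

\begin{thebibliography}{99}

\bibitem{Be} B. Beckermann, Image num\'erique, GMRES et polyn\^omes de Faber,
C. R. Acad. Sci. Paris, Ser. I, 340 (2005), 855--860.

\bibitem{BR} B. Beckermann, L. Reichel, Error estimates and evaluation of
matrix functions via the Faber transform, SIAM J. Numer. Anal., 47 (2009),
3849--3883.

\bibitem{BNR} C. Brezinski, P. Novati, M. Redivo--Zaglia, A rational Arnoldi
approach for ill-conditioned linear systems, arXiv:1009.5516 (2010).

\bibitem{Cr} M. Crouzeix, Numerical range and functional calculus in Hilbert
space, J. Funct. Anal., 244 (2007), 668--690.

\bibitem{CP} M. Crouzeix, C. Palencia, The numerical range is a
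$(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl., 38 (2017), 649--655.

\bibitem{Ei} M. Eiermann, Fields of values and iterative methods, Linear
Algebra Appl., 180 (1993), 167--197.

\bibitem{Ell} S. W. Ellacott, Computation of Faber series with application to
numerical polynomial approximation in the complex plane, Math. Comp., 40
(1983), 575--587.

\bibitem{HL} M. Hochbruck, C. Lubich, On Krylov subspace approximations to the
matrix exponential operator, SIAM J. Numer. Anal., 34 (1997), 1911--1925.

\bibitem{Jin} S. Jin, The numerical range is a 2-spectral set, Preprints.org
(2026), doi:10.20944/preprints202607.1919.v4.

\bibitem{LS} E. Lorist, F. L. Schwenninger, A solution to Crouzeix's
conjecture, arXiv:2608.03841 (2026).

\bibitem{NS} E. M. Nikishin, V. N. Sorokin, Rational Approximations and
Orthogonality, Amer. Math. Soc., Providence, 1991.

\bibitem{Sa} Y. Saad, Analysis of some Krylov subspace approximations to the
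matrix exponential operator, SIAM J. Numer. Anal., 29 (1992), 209--228.

\bibitem{TT} K.-C. Toh, L. N. Trefethen, The Kreiss matrix theorem on a general
complex domain, SIAM J. Matrix Anal. Appl., 21 (1999), 145--165.

\end{thebibliography}

\end{document}
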